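# Nearly matching the cubic dual and semidefinite bounds for QUBO without multicommodity flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boros, Hammer, Sun and Tavares computed the roof dual of a QUBO problem by one maximum flow. They iterated this computation to move towards the stronger cubic dual, which is a multicommodity flow problem. We show that a bound nearly as strong as the cubic dual can be found without solving that problem. Let the objective be written as a bi-form $f$ with $n$ variables, $m$ terms and polynomially bounded integer coefficients. For any fixed $\varepsilon,\gamma\in(0,1)$, we give a Monte Carlo algorithm using $O(m^{1+\gamma}+n^{2-c\varepsilon^2})$ arithmetic operations, where $c>0$ is an absolute constant. It returns a lower bound on $\min f$ which is at least $1-\varepsilon$ times the cubic dual, the semidefinite bound, and the best bound obtained by splitting $f$ between the two. On dense instances the exponent of the running time is thus arbitrarily close to that of reading the input.

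*Keywords:* Quadratic unconstrained binary optimization; Cubic dual; Noose packing; Semidefinite programming; Network flows; Nearest neighbors

## 1. Introduction

Exact methods for quadratic unconstrained binary optimization (QUBO), and for its equivalent forms such as MAX-CUT and the balancing of signed graphs, need bounds which are both strong and cheap. The basic cheap bound is the *roof dual* of Hammer, Hansen and Simeone [13]. Two standard stronger tools are the *cubic dual* $C_3$ of [5] and the semidefinite relaxation of [10].

Boros, Hammer, Sun and Tavares [6] wrote the objective as a *bi-form*, that is, as the weight of the conflicting edges of a signed graph. In this language $C_3$ is the value of an optimal packing of closed negative walks, called *nooses*. The roof dual packs only the nooses through one root, and is a maximum flow. Changing the root repeatedly gives the *iterated roof dual*, which lies between the two and takes up to $n$ flows. The experiments in [6] show that the cubic dual and the semidefinite bound are often considerably better, but much more expensive. This raises the question of how much of the extra cost is necessary.

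For a graph with $n$ vertices and $m$ edges, noose packing is an undirected flow problem with $n$ commodities. At fixed accuracy, the best published approximation schemes that we know take about $mn$ time [7,15], whereas a single flow takes $m^{1+o(1)}$ time [8]. The method of [12] is much faster, but loses a large constant factor. The flow-based semidefinite methods of [2,18] guarantee an $O(\sqrt{\log n})$ approximation for cut problems, and do not guarantee a bound close to $C_3$. Sparsifying the graph first does not solve the problem either. A sparse expander of large girth approximates the cuts of a complete graph, but has a far smaller cubic dual.

In this paper we use the fact that a bounding procedure need not *compute* $C_3$. It is enough to return a valid bound which is almost as large. For polynomially bounded integer coefficients and any fixed $\varepsilon,\gamma\in(0,1)$, we find with high probability, in time
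$$O(m^{1+\gamma}+n^{2-c\varepsilon^2}),$$
a lower bound which is at least $1-\varepsilon$ times each of the four bounds compared in [6]. The error is relative to the value of the bi-form, even when this value is tiny compared with the total weight. The running time improves on $mn$ by a polynomial factor at every density, and by nearly a factor $n$ on dense instances.

Our framework is the primal-dual method of Arora and Kale [2], in which tentative vectors are assigned to the variables and an oracle finds inequalities which they violate. The new part is an oracle which exploits the existence of many short nooses without finding any of them. It tests short pieces of nooses by a few single-commodity flows, and tests the way these pieces fit together by triangle inequalities. Either a noose passes near a large cluster of vectors, in which case it can be rerooted at one of few roots, or all its pieces lie in small neighborhoods, in which case a root can be found by nearest-neighbor search.

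Several ingredients have precedents. Triangles having one side in the graph were used by Barahona [3] to describe cycle inequalities compactly. We cut paths at several scales as in the analysis of near-additive spanners [9], and separate heavy from light points as in [1]. Closest-pair search has been combined with multiplicative weights for transportation problems [4].

Section 2 contains the definitions. In Section 3 we state the main theorem and reduce it to the construction of the oracle. Section 4 shows that there are many short cycles to exploit, and Section 5 clusters the vectors. The flow and triangle tests are described in Section 6, and the proof is completed in Section 7.

## 2. Notations and definitions

We use $\pm1$ variables $s_1,\dots,s_n$, and call $s\in\{\pm1\}^n$ an *assignment*. Each variable has two *literals* $x$ and $\bar x$, with values $s_x$ and $s_{\bar x}=-s_x$.

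**Definition 2.1.** A *bi-term* is a function $e(s)=(s_x-s_y)^2/4$, where $x,y$ are literals of different variables. It *conflicts* with $s$ if $e(s)=1$. A *bi-form* is a sum $f=\sum_{e\in E}\alpha_e e$ with positive coefficients and at most one bi-term for each pair of variables. We put $m=|E|$, and also call the bi-terms *edges*.

Up to an additive constant, every QUBO problem is the minimization of a bi-form with one more variable [6, Section 2]. We assume that every variable occurs in $f$, so that $n\le 2m$.

**Definition 2.2.** The undirected network $N_f$ has the literals as nodes. The bi-term $e$ above gives it two edges, $xy$ and $\bar x\bar y$, each of capacity $\alpha_e/2$. A *noose* is the sequence of bi-terms along a walk from a literal to its complement. A noose which forms a simple cycle on the variables is a *negative cycle*. A *packing* gives nonnegative weights to nooses so that each $e$ carries at most $\alpha_e$, counted with multiplicity.

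The maximum total weight of a packing is the cubic dual $C_3(f)$, and it is attained on negative cycles [6, Remark 3.19 and the paragraph preceding it]. Every assignment conflicts with some edge of every noose.

**Definition 2.3.** A *vector system* $u$ assigns a Euclidean vector to every literal, with $u_{\bar x}=-u_x$. We write $u_i$ for the vector of variable $i$, and put
$$e(u)=|u_x-u_y|^2/4,\qquad f(u)=\sum_e\alpha_e e(u).$$
The *semidefinite bound* $S(f)$ is the minimum of $f(u)$ over systems of unit vectors. The *combined bound* is
$$B(f)=\max\{S(f')+C_3(f'')\},$$
where the maximum is over all splittings $f=f'+f''$ with coefficients $\alpha'_e,\alpha''_e\ge0$.

**Remark 2.4.** Assignments are one-dimensional vector systems, so
$$\max\{S(f),C_3(f)\}\le B(f)\le\min f.$$
The roof dual and the iterated roof dual are at most $C_3(f)$, for every choice of roots [6].

**Example 1.** Take unit coefficients. For a single negative cycle, $C_3=1$ and $S=O(1/n)$. For the complete graph with bi-terms $(s_i+s_j)^2/4$ and $n\ge3$, we have $C_3=n(n-1)/6$ and $S=n(n-2)/4$. Thus neither bound dominates the other.

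Running times count arithmetic operations on real numbers. "With high probability" means with probability at least $1-n^{-C}$, for any prescribed constant $C$. The parameters $\varepsilon,\gamma$ are fixed and $n$ is assumed large. For matrices we write $A\bullet X=\sum_{i,j}A_{ij}X_{ij}$.

## 3. The combined bound and responses

The main result of the paper is the following.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all fixed $\varepsilon,\gamma\in(0,1)$, there is a randomized algorithm with the following property. Given a bi-form $f$ whose coefficients are integers bounded by a polynomial in $n$, it runs in time $O(m^{1+\gamma}+n^{2-c\varepsilon^2})$ and returns a number $\beta$ which with high probability satisfies*
$$(1-\varepsilon)B(f)\le\beta\le\min f.$$

We shall take $\varepsilon\le1/10$ and $\gamma\le1/100$, and obtain accuracy $1-5\varepsilon$ in time $(m+n^{2-\delta})n^{O(\gamma)}$, where $\delta=\Theta(\varepsilon^2)$. The constants in these exponents are absolute, so the theorem follows by decreasing $\varepsilon$ and $\gamma$. A run which exceeds the time bound is stopped. Throughout, let
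$$\lambda=n^{-\gamma},\qquad \tau=n^{-3\gamma},\qquad \theta=\tau^2,\qquad \nu=\theta/100.$$

We begin with a crude solution.

**Lemma 3.2.** *An assignment $s^0$ with $f(s^0)\le O(\log^5 n)\,C_3(f)$ can be found with high probability in time $m^{1+o(1)}$.*

**Proof.** We apply the hierarchical decomposition of [16,17] to $N_f$. Within the stated time it gives a laminar family of node sets which contains the singletons, and in which each node belongs to $O(\log n)$ sets. Any multicommodity demand which satisfies the cut conditions for these sets can be routed with congestion $O(\log^4n)$.

For each variable in turn, raise the demand between its two literals until the cut condition of some set separating them is tight. Flows between complementary literals give packings of nooses. Hence the total demand is $O(\log^4n)C_3(f)$, and the boundaries of the tight sets have total capacity $O(\log^5n)C_3(f)$.

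Delete the bi-terms having an edge in one of these boundaries. No literal remains connected to its complement, so a graph search gives an assignment which conflicts with no remaining bi-term. □

If $f(s^0)=0$ we return $0$. Otherwise we try all values $k=f(s^0)(1+\varepsilon)^{-j}$ with $j$ an integer and $1\le f(s^0)/k\le n^{\gamma/2}$, and attempt to prove that $\min f>k$. Within one trial we divide the coefficients by $k$. Thus the aim is to prove that $\min f>1$, and
$$K:=f(s^0)\le n^{\gamma/2}.$$

A *length function* is a vector $\ell\ge0$ with $\sum_e\alpha_e\ell_e=1$. Both edges of $N_f$ corresponding to $e$ have length $\ell_e$. Given $\ell$, the *mass* of variable $i$ is
$$\mu_i=\sum_{e\ni i}\alpha_e\ell_e+\frac1K\sum_{e\ni i}\alpha_e e(s^0)+\frac1n. \tag{3.1}$$
The masses add up to $5$. A literal has the mass of its variable.

**Definition 3.3.** A *response* to a length function $\ell$ and a vector system $u$ consists of numbers $0\le c_e\le\alpha_e$ and a function
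$$Q(w)=\sum_{i,j}A_{ij}\langle w_i,w_j\rangle+b$$
of vector systems, with $A$ symmetric, such that:

(i) $Q(s)\le\sum_ec_e(e(s)-\ell_e)$ for every assignment $s$;

(ii) $Q(u)\ge\theta$;

(iii) either $A$ is the matrix of the quadratic form $\sum_ec_e e$, or $\sum_j|A_{ij}|\le\mu_i$ for all $i$.

The matrix $A$ must be represented so that it can be multiplied by a vector in $O(m)$ time.

The following statement will be proved in Sections 4–7.

**Response Theorem.** *Under the assumptions of this section, there is a randomized procedure which, given $\ell$ and a vector system $u$ of dimension $O(\theta^{-2}\log n)$, either returns a response or gives up. It takes time $(m+n^{2-\delta})n^{O(\gamma)}$, where $\delta=\Theta(\varepsilon^2)$. If $B(f)\ge1+4\varepsilon$, it returns a response with high probability.*

To use it we need the matrix multiplicative weights inequality [2]. Let $G_1,\dots,G_T$ be symmetric $N\times N$ matrices of norm at most $1$, where $T\ge\nu^{-2}\ln N$. Let $P_t$ be $\exp(-\nu\sum_{t'<t}G_{t'})$ divided by its trace. Then every positive semidefinite $P$ of trace $1$ satisfies
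$$\frac1T\sum_tG_t\bullet P_t\le\frac1T\sum_tG_t\bullet P+2\nu. \tag{3.2}$$

**Lemma 3.4.** *Given $\ell$, one can make $n^{O(\gamma)}$ calls to the procedure, using $mn^{O(\gamma)}$ further time, so that the following holds with high probability. Unless some call gives up, we obtain numbers $0\le\bar c_e\le\alpha_e$ with*
$$\sum_e\bar c_e(e(s)-\ell_e)\ge\theta/2\quad\text{for every assignment with }f(s)\le1. \tag{3.3}$$

**Proof.** Let $M$ be the matrix of the quadratic form $\sum_i\mu_i|w_i|^2+f(w)$. It is positive definite and diagonally dominant, with polynomially bounded condition number. Its expression as a sum of squares gives $M=H^{\mathsf T}H$, where $H$ has $O(m)$ nonzero entries. Condition (iii) implies $-M\preceq A\preceq M$.

We make $T=\lceil\nu^{-2}\ln(n+1)\rceil$ calls. Before call $t$, let $F$ be the sum of the matrices of the earlier responses, and put
$$Y=M^{-1/2}\exp(-\nu M^{-1/2}FM^{-1/2})M^{-1/2},\qquad X_t=\frac{6Y}{1+M\bullet Y}.$$
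These matrices are not computed. Instead, note that for a standard Gaussian vector $g$, the vector
$$\exp(-\nu M^{-1}F/2)\,M^{-1}H^{\mathsf T}g \tag{3.4}$$
has covariance $Y$. Draw $O(\nu^{-2}\log n)$ such vectors, and let $\tilde Y$ be the average of their outer products.

With high probability, the quadratic forms of $\tilde Y$ and $Y$ agree within a factor $1\pm\nu$ on all sums and differences of two coordinate vectors. In particular $|\tilde Y_{ij}-Y_{ij}|\le\nu(Y_{ii}+Y_{jj})/2$. Therefore
$$|A\bullet(\tilde Y-Y)|\le\nu\,M\bullet Y$$
holds simultaneously for $A=M$ and for all $A$ satisfying (iii).

The rescaled samples form a vector system with Gram matrix $\tilde X_t=6\tilde Y/(1+M\bullet\tilde Y)$, which we pass to the procedure. Its response $Q_t$ has a matrix $A_t$ with $|A_t\bullet(\tilde X_t-X_t)|\le13\nu$.

Now let $f(s)\le1$, so that $s^{\mathsf T}Ms\le6$. Apply (3.2) in dimension $n+1$, with
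$$G_t=M^{-1/2}A_tM^{-1/2}\oplus0,\qquad P=\tfrac16M^{1/2}ss^{\mathsf T}M^{1/2}\oplus(1-\tfrac16s^{\mathsf T}Ms).$$
Together with (ii) this gives
$$\frac1T\sum_tQ_t(s)\ge\theta-13\nu-12\nu=3\theta/4.$$
By (i), the average $\bar c$ of the returned vectors $c$ satisfies (3.3), with $\theta/4$ to spare for numerical error.

It remains to evaluate (3.4). The exponent has norm $O(\nu^{-1}\log n)$ in the norm defined by $M$. Hence a Taylor polynomial of degree $n^{O(\gamma)}$, with systems in $M$ solved to accuracy $\exp(-n^{O(\gamma)})$, makes the error negligible. A symmetric diagonally dominant system can be solved to accuracy $a$ in time $m\log^{O(1)}n\cdot\log(1/a)$ [20]. This gives the time bound. □

**Proof of Theorem 3.1.** Within a trial, use (3.2) for $\lceil\nu^{-2}\ln(m+1)\rceil$ rounds, with diagonal matrices indexed by $E$. In round $t$ take $\ell^t_e=(P_t)_{ee}/\alpha_e$, obtain $\bar c^{\,t}$ from Lemma 3.4, and put $(G_t)_{ee}=-\bar c^{\,t}_e/\alpha_e$. The trial is *successful* if no call gives up.

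Suppose that a trial is successful and that some assignment has $f(s)\le1$. Then
$$\frac1T\sum_{t,e}\bar c^{\,t}_e\,e(s)\le\max_e\frac1T\sum_t\frac{\bar c^{\,t}_e}{\alpha_e}\le\frac1T\sum_{t,e}\bar c^{\,t}_e\ell^t_e+2\nu,$$
which contradicts (3.3). Thus, in the original units, success implies $\min f>k$.

We return the largest successful $k$, or $0$ if there is none. By the Response Theorem, every trial with $k\le B(f)/(1+4\varepsilon)$ is successful with high probability. By Lemma 3.2, one such trial has
$$k\ge\frac{B(f)}{(1+\varepsilon)(1+4\varepsilon)}\ge(1-5\varepsilon)B(f).$$
There are $n^{O(\gamma)}$ calls in total. □

## 4. Short cycles

From now on $\ell$ and $u$ are fixed. The procedure starts with two simple tests.

*Norm test.* If $\sum_i\mu_i\big||u_i|^2-1\big|\ge\theta$, return $c=0$ and
$$Q(w)=\sum_i\mu_i\operatorname{sign}(|u_i|^2-1)\,(|w_i|^2-1).$$

*Edge test.* Put $c_e=\alpha_e$ if $e(u)>\ell_e$, and $c_e=0$ otherwise. Return $c$ and $Q(w)=\sum_ec_e(e(w)-\ell_e)$ if $Q(u)\ge\theta$.

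Both outputs are responses. Assume from now on that neither test returns one.

Call variable $i$, and its literals, *good* if $\big||u_i|^2-1\big|\le\tau$. The other variables have total mass at most $\tau$. The edges with $e(u)>\ell_e+\tau$ have coefficients adding up to at most $\tau$.

**Lemma 4.1.** *If $B(f)\ge1+4\varepsilon$, then there is a packing $\xi$ of total weight at least $\varepsilon$ consisting of negative cycles of length at most $1-\varepsilon$.*

**Proof.** Let $f=f'+f''$ attain $B(f)$. We first bound $S(f')$. Put $\hat u_x=(u_x,\sqrt\lambda\,s^0_x)$ and $w_x=\hat u_x/|\hat u_x|$. For an edge $e$ with literals $x,y$,
$$e(w)\le\frac{e(u)+\lambda e(s^0)}{|\hat u_x||\hat u_y|},$$
by the elementary inequality
$$\left|\frac a{|a|}-\frac b{|b|}\right|^2\le\frac{|a-b|^2}{|a||b|}. \tag{4.1}$$

The edges with two good ends contribute at most $(\sum_e\alpha'_e\ell_e+\theta+\lambda K)/(1-\tau)$ to $f'(w)$. Among the other edges, those conflicting with $s^0$ have total weight at most $K\tau$, by (3.1), and each has $e(w)\le1$. The remaining ones have $e(w)\le e(u)/\lambda$, and contribute at most $(\tau+\theta)/\lambda$, again by (3.1). Hence
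$$S(f')\le\sum_e\alpha'_e\ell_e+o(1).$$

An optimal packing $\xi$ of negative cycles for $f''$ therefore satisfies
$$\sum_C\xi_C(1-\ell(C))\ge C_3(f'')-\sum_e\alpha''_e\ell_e\ge4\varepsilon-o(1).$$
Since $\sum_C\xi_C\ell(C)\le1$, the cycles longer than $1-\varepsilon$ have total weight at most $2$. They contribute at most $2\varepsilon$ to the left side, and we discard them. □

The packing $\xi$ is used only in the analysis. For good literals put
$$v_x=u_x/|u_x|,\qquad d(x,y)=\frac{|v_x-v_y|^2}4=\frac{1-\langle v_x,v_y\rangle}2.$$

**Remark 4.2.** Suppose that $Q$ involves only good variables and has $\sum_j|A_{ij}|\le\mu_i$ for all $i$. Then $|Q(u)-Q(v)|\le5\tau$. Thus $Q(v)\ge6\tau$ implies condition (ii) of Definition 3.3.

## 5. Clustering the literals

In this section all literals are good. The word *distance* always refers to $|v_x-v_y|$.

We use one coarse scale, given by
$$R=\frac{\sqrt\varepsilon}4,\qquad L=\frac{R^2}{400},\qquad \zeta=\frac{\varepsilon L}{200},\qquad \delta=\frac\zeta{24}.$$
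We also use $\kappa=\lceil2/\gamma\rceil$ fine scales, indexed by $h=1,\dots,\kappa$. They are defined downwards from $L_\kappa=\zeta$ by
$$r_h=\frac{\varepsilon L_h}{200},\qquad R_h=20\sqrt{L_h},\qquad L_{h-1}=\left(\frac{r_h}{400}\right)^2.$$
In particular $R_{h-1}=r_h/20$. Put $\eta=L_1/2$, and call an edge *long* if $\ell_e>\eta$. All these parameters are independent of $n$.

**Lemma 5.1.** *A set of literals can be maintained under insertions and deletions so that, with high probability, a $(1+\zeta)$-approximate nearest neighbor in it can be found for any $v_y$ and for any normalized difference $(v_x-v_y)/|v_x-v_y|$. Each operation takes time $n^{1-2\delta+O(\gamma)}$.*

**Proof.** We use the following consequence of [14]. A set of $N$ points in $\mathbb R^D$ can be preprocessed in time $D^{O(1)}N^2$, so that a $(1+\zeta)$-approximate nearest neighbor of a given query is found with probability at least $2/3$ in time $D^{O(1)}N^{1-\zeta/3}$.

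Divide the literals into blocks of size about $n^{1/4}$, and keep $O(\log n)$ independent structures for the stored members of each block. On an update, rebuild that block with fresh randomness. There are only $O(n^2)$ possible queries, so with high probability every rebuilt block answers all of them correctly. An update costs $n^{1/2+O(\gamma)}$, and querying all blocks costs $n^{1-\zeta/12+O(\gamma)}$. □

**Lemma 5.2.** *In time $n^{2-2\delta+O(\gamma)}$, the literals can be partitioned with high probability into clusters, and the clusters into $O(n^\gamma)$ classes, as follows. Each class has a level $h\le\kappa$. Each of its clusters lies within distance $r_h$ of a center, and its centers are more than $R_h$ apart.*

**Proof.** Let $\Delta=\lceil n^\gamma\rceil$. For $h=1,\dots,\kappa$ we make $\Delta$ passes, each of which creates one class of level $h$.

A pass first scans the unassigned literals. A literal becomes a center unless its approximate nearest neighbor among the centers of this pass is within distance $2R_h$. Thus the centers are more than $R_h$ apart. Next, every unassigned literal whose approximate nearest center is within distance $r_h$ joins that center. This includes all unassigned literals within distance $r_h/2$ of a center.

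We claim that a literal which is unassigned after level $h$ has at least $\Delta^h$ literals within distance $4R_h$. This is trivial for $h=0$. For $h\ge1$, such a literal is within distance $2R_h$ of a center from each of the $\Delta$ passes. These centers are more than $r_h/2$ apart, and were unassigned after level $h-1$. The balls of radius $4R_{h-1}=r_h/5$ around them are disjoint, and each contains at least $\Delta^{h-1}$ literals. The claim follows.

Since $\Delta^\kappa>2n$, every literal is eventually assigned. We have used $O(n\Delta)$ operations of Lemma 5.1. □

We call these the *fine clusters*. The *level* of a literal is that of its class.

**Definition 5.3.** A *fine pair* $(U,y)$ consists of a fine cluster $U$, of level $h$, and a literal $y$ within distance $R_h/4$ of the center of $U$.

For each $y$, a class contains at most one such cluster, and one query among the centers of the class finds it. We can therefore list all $O(n^{1+\gamma})$ fine pairs within the time of Lemma 5.2.

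For the coarse scale, sample every literal independently with probability $\Theta(n^{-\delta}\log n)$. A literal is *heavy* if some sampled literal is within distance $R$ of it, and *light* otherwise. Assign each heavy literal to one such sample, by direct comparison. This partitions the heavy literals into *coarse clusters* of diameter at most $2R$.

**Lemma 5.4.** *With high probability there are $O(n^{1-\delta}\log n)$ coarse clusters. Moreover, for every light $y$ we can find a list $\mathcal N(y)$ of at most $n^\delta$ literals which includes all literals within distance $R/2$ of $y$. The total time is $n^{2-\delta+O(\gamma)}$.*

**Proof.** With high probability the sample has the stated size, and meets every ball of radius $R$ around a literal which contains more than $n^\delta$ literals.

For a light $y$, repeatedly find and delete an approximate nearest neighbor, until the one found is farther than $R$ or none remains. Then reinsert the deleted literals. They form $\mathcal N(y)$. This takes $O(n^{1+\delta})$ operations of Lemma 5.1 in total. □

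## 6. Responses from flows and triangles

*Flow test.* Number the centers of each class in binary. For each class, each bit position and each value of that bit, let $\mathcal C$ be the set of centers having that value. If the class has level $h$, give every good literal $y$ the reward
$$\pi(y)=\min\Big\{2L_h,\ \min_{p\in\mathcal C}d(p,y)\Big\}-r_h.$$
The rewards can be read from the fine pairs, since $d(p,y)>2L_h$ when $p$ is farther than $R_h/4$ from $y$.

Consider single-commodity flows in $N_f$ in which each literal $x$ of a cluster centered in $\mathcal C$ supplies at most $\mu_x$, and each good literal $y$ absorbs at most $\mu_y$. Maximize the *profit*, defined as the reward collected minus the cost of the flow under $\ell$.

This is a minimum cost flow problem. We may drop edges longer than $1$, truncate capacities at $10$, and round capacities down and costs up to multiples of $n^{-10}$. This loses $o(\tau)$, and the problem is then solved in time $m^{1+o(1)}$ [8]. Dynamic trees [19] give, in $O(m\log n)$ time, the ends $x_P,y_P$ and the values $\phi_P$ of the $O(m)$ paths in a decomposition of the flow.

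If the profit is at least $6\tau$, let $c_e$ be the total flow on the two edges of $e$, and return $c$ with
$$Q(w)=\sum_P\phi_P\frac{1-\langle w_{x_P},w_{y_P}\rangle}2-\sum_ec_e\ell_e.$$

**Lemma 6.1.** *The output of the flow test is a response.*

**Proof.** Clearly $c_e\le\alpha_e$. A path whose ends have different values contains a conflicting edge, which gives (i). Each end of $P$ adds at most $\phi_P/4$ to an absolute row sum of $A$. The ends at variable $i$ have total value at most $4\mu_i$, which gives (iii).

If $x$ belongs to the cluster of $p\in\mathcal C$, then $d(x,y)\ge d(p,y)-r_h/2\ge\pi(y)$. Hence $Q(v)$ is at least the profit, and Remark 4.2 gives (ii). □

**Definition 6.2.** A *segment* of a negative cycle is a path of $N_f$ following consecutive distinct edges of the cycle. Let $P$ be a segment from a good literal $x$, of level $h$, to a good literal $y$. We call $P$ *stretched* if
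$$\ell(P)\le L_h\quad\text{and}\quad d(x,y)>\ell(P)+3r_h.$$

**Lemma 6.3.** *Suppose that the flow test returns nothing, and let $\xi$ be a packing of negative cycles. Then there is a set $Z_1$ of variables, of mass at most $2\lambda$, with the following property. Except on cycles of total weight at most $\lambda$, every stretched segment of a cycle of $\xi$ has an end in $Z_1$.*

**Proof.** Give nonnegative weights to the stretched segments, so that those of a cycle $C$ receive at most $\xi_C$ in total, and the ends at variable $i$ receive at most $\mu_i$. Choose the weights to have maximum sum. If this sum is less than $\lambda$, take for $Z_1$ the variables whose constraints are tight, and exclude the cycles whose constraints are tight. The assertion then follows by maximality.

Suppose that the sum is at least $\lambda$. Consider a stretched segment $P$ from $x$ to $y$, and let $p$ be the center of $x$. At most one other center of its class is within distance $R_h/4$ of $y$. Some set $\mathcal C$ of the test contains $p$ and omits that other center. For this set,
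$$\pi(y)-\ell(P)\ge\min\{2L_h,\ d(x,y)-r_h/2\}-r_h-\ell(P)\ge r_h\ge r_1.$$

There are $O(n^\gamma\log n)$ sets $\mathcal C$, so one of them serves segments of total weight $\Omega(\lambda n^{-\gamma}/\log n)$. Halving their weights gives a feasible flow of profit $\Omega(n^{-2\gamma}/\log n)$. This exceeds $7\tau$, so the test would have returned a response. □

The last test uses no flows. An *object* is a single good literal, a fine cluster or a coarse cluster. There are at most $6n$ objects. An object $O$ has capacity $\mu(O)=\sum_{x\in O}\mu_x$, and in any vector system $w$ it has the vector
$$w_O=\sum_{x\in O}\mu_xw_x/\mu(O).$$
A *triangle* consists of a *root* object $O$, an object $U$ and a good literal $y$. Its *violation* is
$$q_{O,U,y}(w)=\tfrac12\big(\langle w_O,w_U\rangle-\langle w_O,w_y\rangle+\langle w_U,w_y\rangle-1\big).$$

**Remark 6.4.** The violation is nonpositive at every assignment. Indeed, $ab-ac+bc\le1$ holds on $\{\pm1\}^3$, and hence on $[-1,1]^3$. Also, if we define the *gain*
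$$g_O(x,y)=\tfrac12\langle v_O,v_x-v_y\rangle,$$
then $q_{O,x,y}(v)=g_O(x,y)-d(x,y)$.

Let $\mathcal R(y)$ consist of all coarse clusters, together with the literals of $\mathcal N(y)$ when $y$ is light.

*Triangle test.* We pack triangles greedily. Whenever we find three unsaturated objects whose violation at $v$ is at least $r_1$, we add their triangle with the largest weight that their remaining capacities allow, counting repeated objects with multiplicity. This saturates an object, so it happens at most $6n$ times.

Triangles are found by two searches, which are applied only to pairs of unsaturated objects.

- A *list search* on $(U,y)$ tries every unsaturated root in $\mathcal R(y)$.
- A *global search* on literals $(x,y)$ with $v_x\ne v_y$ tries one root, namely an approximate nearest neighbor of $(v_x-v_y)/|v_x-v_y|$ among the unsaturated single literals.

Squared distances between unit vectors are at most $4$. The approximation therefore loses at most $12\zeta$ in squared distance, and at most $6\zeta$ in gain. Since $r_1\le\zeta$, a global search succeeds whenever some unsaturated literal root gives violation at least $7\zeta$.

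The test has three stages.

1. On every fine pair, repeat the list search as long as it adds a triangle.
2. On every pair $(x,y)$ with $y$ light and $x\in\mathcal N(y)$, do the same with the global search.
3. If there are long edges, draw $\lceil20n/\lambda\rceil$ oriented long edges $(x,y)$ of $N_f$ independently, with probabilities proportional to $\alpha_e$. Apply both searches to each one whose ends are good.

If the total weight packed is at least $\lambda$, return $c=0$, and take for $Q$ one third of the weighted sum of the violations.

**Lemma 6.5.** *The triangle test takes time $O(m)+n^{2-\delta+O(\gamma)}$, and its output is a response.*

**Proof.** There are $O(n^{1+\gamma})$ list searches, each costing $n^{1-\delta+O(\gamma)}$. There are $O(n^{1+\delta}+n^{1+\gamma})$ global searches, each costing $n^{1-2\delta+O(\gamma)}$.

Remark 6.4 gives (i). An object containing a literal of variable $i$ adds at most $\mu_i/2$, for that literal, to absolute row sum $i$ of the weighted sum. Each of the two literals lies in at most three objects, so the division by three gives (iii). Finally $Q(v)\ge r_1\lambda/3\ge6\tau$, which gives (ii). □

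Call an oriented long edge $(x,y)$ *open* if its ends are good and unsaturated, and one of the following holds:

- some unsaturated root in $\mathcal R(y)$ gives violation at least $r_1$;
- some unsaturated literal root gives violation at least $7\zeta$.

**Lemma 6.6.** *With high probability, if the triangle test returns nothing, then:*

(i) *the set $Z_2$ of variables having a literal in a saturated object has mass at most $3\lambda$;*

(ii) *the bi-terms having an open oriented edge have total weight at most $4\lambda/\eta$.*

**Proof.** Part (i) holds because each triangle uses three objects.

The set of open edges only shrinks, and drawing an open edge adds a triangle. If the open edges have probability greater than $\lambda$ at the end, then every draw had conditional success probability greater than $\lambda$. There were at most $6n$ successes in at least $20n/\lambda$ draws, an event of probability $e^{-\Omega(n)}$. The long bi-terms have total weight at most $1/\eta$, and each has four oriented edges. This gives (ii). □

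If none of the four tests returns a response, the procedure gives up.

## 7. Choosing a root

Assume that $B(f)\ge1+4\varepsilon$, that all the high probability events above occur, and that the procedure gives up. We shall derive a contradiction by adding up gains along one short cycle.

Let $\xi$ be the packing of Lemma 4.1. Call a variable, and its literals, *spoiled* if it is not good or belongs to $Z_1\cup Z_2$. The spoiled variables have mass at most $6\lambda$. Every object containing an unspoiled literal is unsaturated.

**Lemma 7.1.** *There is a negative cycle $C$ of length at most $1-\varepsilon$ such that:*

(a) *$C$ contains an unspoiled variable;*

(b) *the edges of $C$ which meet spoiled variables have total length at most $\eta$;*

(c) *no segment of $C$ with unspoiled ends is stretched;*

(d) *no edge of $C$ has an open orientation;*

(e) *every edge $e$ of $C$ with good ends satisfies $e(v)\le\ell_e+r_1$.*

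**Proof.** We bound the weight of the cycles of $\xi$ which fail each condition.

Every negative cycle has an edge conflicting with $s^0$. Hence, by (3.1), condition (a) fails on weight at most $6\lambda K$. By (3.1) and Markov's inequality, (b) fails on weight at most $6\lambda/\eta$. Conditions (c) and (d) fail on weight at most $\lambda$ and $4\lambda/\eta$, by Lemmas 6.3 and 6.6.

For an edge with good ends, (4.1) gives $e(v)\le e(u)/(1-\tau)$. Since $\ell_e\le1$ on these cycles, (e) can fail only if some edge has $e(u)>\ell_e+\tau$. This excludes weight at most $\tau$.

The excluded weight is $o(1)$, while $\xi$ has weight at least $\varepsilon$. □

Choose an unspoiled literal $z_0$ of a variable of $C$, and choose it heavy if possible. Follow $C$ in $N_f$ from $z_0$ to $\bar z_0$. Let
$$z_0,z_1,\dots,z_J=\bar z_0$$
be the unspoiled literals on this path, and let $t_a$ be the length of the path up to $z_a$. Thus $t_J\le1-\varepsilon$. By (b), a step from $z_a$ to $z_{a+1}$ of length greater than $\eta$ is a single long edge.

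**Lemma 7.2.** *Let $a\le b$, and let $O$ be an unsaturated object which belongs to $\mathcal R(z_j)$ for all $a<j\le b$. Then*
$$g_O(z_a,z_b)\le(1+\varepsilon/10)(t_b-t_a)+\zeta.$$

**Proof.** We go from $z_a$ to $z_b$ in moves. Suppose that a move starts at $z_i$, of level $h$. It first goes to the last $z_j$ with $j\le b$ and $t_j-t_i\le L_h$. If $j<b$ and $t_j-t_i<L_h/2$, then the next step is longer than $L_h/2\ge\eta$. That step is a long edge, and we include it in the move. Every move except possibly the last thus has length at least $L_h/2$.

Consider the first part of a move, when $j>i$. By (c),
$$d(z_i,z_j)\le t_j-t_i+3r_h\le2L_h.$$
Let $U$ be the fine cluster of $z_i$. The distance from its center to $z_j$ is at most $r_h+\sqrt{8L_h}<R_h/4$, so $(U,z_j)$ is a fine pair. Stage 1 of the triangle test ensures that $q_{O,U,z_j}(v)<r_1$.

Since $|v_U-v_{z_i}|\le2r_h$, replacing $U$ by $z_i$ changes the violation by at most $2r_h$. Therefore
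$$g_O(z_i,z_j)\le d(z_i,z_j)+3r_h\le t_j-t_i+6r_h.$$
By (d) and (e), a long edge $e$ included at the end of the move has gain at most $\ell_e+2r_1$.

The gain of a move consequently exceeds its length by at most $8r_h=\varepsilon L_h/25$. For the last move this is at most $\zeta$. For every other move it is at most $\varepsilon/10$ times the length. Gains are additive along the path, and the lemma follows. □

**Lemma 7.3.** *Suppose that all of $z_0,\dots,z_J$ are light. If $a\le b$ and $t_b-t_a\le L$, then $z_a\in\mathcal N(z_b)$ and*
$$d(z_a,z_b)\le(1+\varepsilon/10)(t_b-t_a)+\zeta\le2L.$$

**Proof.** Fix $a$ and use induction on $b$, the case $b=a$ being trivial. For $b>a$, the induction hypothesis gives $d(z_a,z_{b-1})\le2L$.

Also $d(z_{b-1},z_b)\le2L$. This follows from (c) if the step has length at most $\eta$, and from (e) otherwise. Hence the distance between $z_a$ and $z_b$ is at most $2\sqrt{8L}<R/2$, and $z_a\in\mathcal N(z_b)$.

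Lemma 7.2 now applies with the root $O=z_a$, for which $g_O(z_a,z_b)=d(z_a,z_b)$. □

**Proof of the Response Theorem.** The running time and the validity of the responses were established in Sections 4–6. It remains to obtain the contradiction.

Suppose first that $z_0$ is heavy, and let $O$ be its coarse cluster. Every member of $O$ is within distance $2R$ of $z_0$, so
$$g_O(z_0,\bar z_0)=\langle v_O,v_{z_0}\rangle\ge1-2R^2=1-\varepsilon/8.$$
The object $O$ is unsaturated and belongs to every list $\mathcal R(y)$. Lemma 7.2 bounds the same gain by
$$(1+\varepsilon/10)(1-\varepsilon)+\zeta<1-\varepsilon/8,$$
which is impossible.

Otherwise all the $z_j$ are light, by the choice of $z_0$. Take the root $O=z_0$, and divide the path into moves as in Lemma 7.2, with $L$ in place of $L_h$.

By Lemma 7.3, the pair $(z_i,z_j)$ forming the first part of a move was treated in stage 2 of the triangle test. Therefore
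$$g_O(z_i,z_j)\le d(z_i,z_j)+7\zeta\le(1+\varepsilon/10)(t_j-t_i)+8\zeta.$$
By (d) and (e), a long edge $e$ at the end of the move has gain at most $\ell_e+8\zeta$. There are at most $2/L+1\le3/L$ moves. Adding their gains gives
$$1=g_O(z_0,\bar z_0)\le(1+\varepsilon/10)(1-\varepsilon)+48\zeta/L\le1-0.9\varepsilon+0.24\varepsilon,$$
which is again impossible. □

This completes the proof of Theorem 3.1. We record two consequences.

**Corollary 7.4.** *Under the assumptions of Theorem 3.1, and within its time bound, the following can be computed with high probability.*

(i) *For a graph with positive edge weights, an upper bound on MAX-CUT which is at most $1+\varepsilon$ times the smaller of its cubic dual and semidefinite upper bounds.*

(ii) *For a bi-form whose signed graph has no odd-$K_5$ minor, a number between $(1-\varepsilon)\min f$ and $\min f$.*

**Proof.** For (i), let $f$ be the weight of the uncut edges and let $W$ be the total weight. Since $B(f)\le\min f\le W/2$, the upper bound $W-\beta$ is at most $(1+\varepsilon)(W-B(f))$. For (ii), Guenin's theorem [11] gives $C_3(f)=\min f$ on these signed graphs. □

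## 8. Conclusions

At any fixed relative accuracy, and for polynomially bounded integer coefficients, a bound of the strength of the cubic dual costs polynomially less than $n$ flow computations. The semidefinite bound can be included at no increase in the order of the running time. Rerooting, which underlies the iterated roof dual of [6], is useful here for a different reason: it lets many nooses share one root, without sending their flow through a common vertex.

The result has limits. The algorithm returns neither a noose packing nor an estimate of $C_3$ itself, since its bound may be larger than $C_3$. We do not claim that it matches the semidefinite relaxation with all triangle inequalities. The constant $c$ is very small, the hidden constants grow rapidly as $\gamma$ decreases, and we have made no computational experiments.

The term $n^{2-c\varepsilon^2}$ comes entirely from searching among the vectors. Removing it would give a running time of $O(m^{1+\gamma})$ at every density, and we leave this question open.
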